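# Current Status Data with a Finely Graded Marker: Maximum Likelihood Beyond the Cube-Root Rate.

Claude

*Autonomous unpublished manuscript*

**Abstract**

A counting process with $k$ ordered jumps is observed at one independent monitoring time. The distribution of each jump time can be estimated by isotonic regression, which discards most of the observed count, or by the nonparametric maximum likelihood estimator (NPMLE). We compare the two when $k$ grows with the sample size $n$, as it does when a monotone marker is recorded on a fine scale. We assume smooth state probabilities, of order one for the first and last state and of order $1/k$ for the others, and event time densities bounded away from zero.

For $k\le n^{1/5}(\log n)^{-60}$, the uniform error of the NPMLE on interior intervals is $(nk)^{-1/3}$, up to powers of $\log n$. Thus grading the marker takes the NPMLE of a fixed onset distribution from the rate $n^{-1/3}$ of isotonic regression to the optimal rate $n^{-2/5}$, up to logarithms, without any smoothing step.

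For smooth functionals the comparison is reversed. If the assumptions hold on the whole monitoring range, the NPMLE of linear functionals with Lipschitz weights is efficient for $k=o(n^{1/8}(\log n)^{-3/4})$. Once $k/n^{1/8}\to\infty$, one such functional has error at least of order $\min\{1,(k^2/n)^{2/3}\}$, although isotonic regression remains efficient.

*Some key words:* Current status data, Isotonic regression, Marker process, Nonparametric maximum likelihood, Rate of convergence.

## 1 Introduction.

This paper asks what is gained by maximizing the full likelihood when a marker is observed at the monitoring time. We first describe the data and what is known about them, and then summarize the answer.

### 1.1 Current status data on a counting process.

Let $N(t)=\sum_{j=1}^k 1\{T_j\le t\}$ count the ordered events $T_1\le\dots\le T_k$, and let $C$ be an independent monitoring time. We observe $n$ independent copies $Y_i=(C_i,N_i)$ of $(C,N(C))$. We take $C$ uniform on $[0,1]$; any continuous monitoring distribution reduces to this by a change of time scale. Put
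$$F_j(t)=P(T_j\le t),\qquad F_0\equiv1,\quad F_{k+1}\equiv 0,\qquad p_j=F_j-F_{j+1}.$$
The density of an observation is $p(Y_i)=p_{N_i}(C_i)$. The model consists of all nondecreasing functions with $1\ge F_1\ge\dots\ge F_k\ge0$. An NPMLE $\hat F$, with density $\hat p$, is any maximizer of the likelihood over this model. The reduced data NPMLE (RNPMLE) of $F_j$ is the isotonic regression of $1\{N_i\ge j\}$ on $C_i$. At regular points it converges at the exact rate $n^{-1/3}$ (Groeneboom and Wellner, 1992).

Van der Laan and Jewell (2003) proved, for fixed $k$ and a large class of continuous distributions, that the RNPMLE is efficient for smooth functionals. They observed that it nevertheless ignores something that looks useful: a small tumor suggests recent onset. They left the comparison with the NPMLE at non-smooth parameters, such as $F_1(t)$, to future work.

Jewell and Kalbfleisch (2004) gave an algorithm for the NPMLE. Gomes, Groeneboom and Wellner (2019) compared the two kinds of estimator by simulation in the related survival-sacrifice model. The closest asymptotic theory is that of Groeneboom, Maathuis and Wellner (2008a, b) for a fixed number of competing risks, where both estimators converge at rate $n^{-1/3}$. The RNPMLE is also the monotone least squares estimator of stochastically ordered conditional distributions (El Barmi and Mukerjee, 2005). Mösching and Dümbgen (2020) obtained its uniform rate $(\log n/n)^{1/3}$ under a Lipschitz condition.

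### 1.2 A marker recorded on a fine scale.

Van der Laan and Jewell proposed to represent a nondecreasing marker $Z(t)$, such as viral load, by the times $T_j$ at which it reaches thresholds $z_1<\dots<z_k$. This makes $k$ a choice of the analyst, and it is natural to let $k=k_n$ grow.

Let $\kappa_0=\kappa_k=1$ and $\kappa_j=1/k$ for $0<j<k$. Our condition on an interval $\mathcal J\subset[0,1]$ is that the $F_j$ are twice continuously differentiable there and that, for a constant $K\ge1$ not depending on $n$,
$$K^{-1}\le F_j'\le K\quad(1\le j\le k),\qquad p_j\ge\kappa_j/K,\quad \max(p_j,|p_j'|,|p_j''|)\le K\kappa_j\quad(0\le j\le k).\tag{1}$$

Suppose for example that $F(t,z)=P(Z(t)\ge z)$ is three times continuously differentiable on a compact rectangle $\mathcal J\times[z_-,z_+]$, with $0<F<1$, $\partial_tF>0$ and $\partial_zF<0$. Then (1) holds for $k\geq2$ equally spaced thresholds from $z_-$ to $z_+$. The onset distribution $F_1$, the final distribution $F_k$ and their RNPMLEs do not depend on $k$ at all. Their NPMLEs do.

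### 1.3 Organization and overview of results.

Section 2 contains the main result. If (1) holds locally and $k\le n^{1/5}(\log n)^{-60}$, every $\hat F_j$ has interior uniform error $(nk)^{-1/3}$, up to logarithms. The NPMLE can therefore beat the RNPMLE by a power of $n$.

Section 3 treats smooth functionals, under (1) on all of $[0,1]$. The NPMLE loses efficiency at $k=n^{1/8}$, up to a logarithm. Its integrated error is at least of order $n^{-2/5}$ for $k\ge n^{1/5}$, and it is consistent only if $k=o(\sqrt n)$. Inconsistency of NPMLEs for continuous data, and its repair by grouping, are known in other censoring models (van der Laan, 1996; Maathuis and Wellner, 2008). What is new here is mainly the range of $k$ in which refinement improves the rate.

The proof of the main result borrows several methods:

- differentiation of a shape-restricted projection (Meyer and Woodroofe, 2000);
- bounds on fluctuations through Green's functions (Naddaf and Spencer, 1997; Gloria and Otto, 2011);
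- the heat kernel argument of Nash (1958);
- the perturbed test functions of Evans (1989).

The powers of $\log n$ are not optimized, and the results are asymptotic. We do not obtain a limit distribution, or a matching uniform upper bound for larger $k$.

## 2 Estimation of the marginal distributions.

Throughout,
$$L=\log n,\qquad \eta=(nk)^{-1/3},\qquad \varepsilon=k\eta=(k^2/n)^{1/3},$$
so that $nk\eta^3=1$ and $\varepsilon^2=k/(n\eta)$. Constants $c,A>0$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $K$ unless stated otherwise. An event has *overwhelming probability* if its complement has probability smaller than every power of $1/n$, for large $n$.

We write $\mathbb P_n$ for the empirical measure, $\nu_j$ for the counting measure of $\{C_i:N_i=j\}$, and $\|\hat p-p\|_1=\sum_j\int|\hat p_j-p_j|$. The index $j$ is called a *row*.

### 2.1 Consistency.

We begin with a crude bound that does not need (1).

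**Lemma 2.1** *Let $\Theta:[0,\infty)\to[0,2]$ be nondecreasing with Lipschitz constant 2. With the supremum taken over densities $\tilde p$ in the model,*
$$E\sup_{\tilde p}|(\mathbb P_n-P)\Theta(\tilde p/p)|\lesssim\varepsilon,\qquad E\|\hat p-p\|_1^2\lesssim\varepsilon .$$

**Proof.** Divide $[0,1]$ into $B=\lceil1/\eta\rceil$ equal bins. On each pair (bin, row $j$), bracket $\tilde p_j$ by its infimum and supremum. Since $\tilde p_j$ has variation at most 2, the resulting brackets for $\Theta(\tilde p/p)$ have total $L_1(P)$ width at most $4(k+1)/B$.

On a given pair, the bracketing functions are bounded monotone functions of the scalar $p(Y)$. By symmetrization and Lévy's inequality, their empirical process has expected supremum $\lesssim\{P(\text{pair})/n\}^{1/2}$. Summing gives the bound $k/B+(kB/n)^{1/2}\lesssim\varepsilon$.

Now take $\Theta(x)=2x/(1+x)$. The model is convex, so $\mathbb P_n\log\Theta(\hat p/p)\ge0$, and hence $\mathbb P_n\Theta(\hat p/p)\ge1$. On the other hand
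$$1-P\Theta(\hat p/p)=\tfrac12\sum_j\int\frac{(\hat p_j-p_j)^2}{\hat p_j+p_j}\ge\tfrac14\|\hat p-p\|_1^2 .\qquad\square$$

We have $\int|\hat F_j-F_j|\le\|\hat p-p\|_1$, and $\hat F_j$ is monotone. So if (1) holds on $\mathcal J$ and $k=o(\sqrt n)$, then $\max_j|\hat F_j-F_j|\to0$ in probability, uniformly on compact subsets of the interior of $\mathcal J$.

### 2.2 The rate of convergence of the NPMLE.

**Theorem 2.1** *Let (1) hold on $\mathcal J$, and let $\mathcal J_0$ be a nondegenerate compact interval in the interior of $\mathcal J$. Suppose that $k\le n^{1/5}(\log n)^{-60}$. With probability tending to one, every NPMLE satisfies, for all $j=1,\dots,k$,*
$$(\log n)^{-35}(nk)^{-1/3}\le\sup_{t\in\mathcal J_0}|\hat F_j(t)-F_j(t)|\le3(\log n)^{16}(nk)^{-1/3}.$$

In the example of section 1.2, the NPMLE of the onset distribution thus has error of smaller order than the RNPMLE whenever $k$ is in this range and $k/L^{48}\to\infty$. At the top of the range its error is $O_P(n^{-2/5}L^{36})$.

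No estimator improves on the exponent $2/5$ uniformly over the classes (1). To see this, add $n^{-2/5}g(n^{1/5}(t-t_0))$ to all of $F_1,\dots,F_k$, where $g$ is a small smooth bump. This changes only $p_0$ and $p_k$ and preserves (1) with $2K$ in place of $K$. The Kullback-Leibler divergence between the two samples stays bounded, so the usual two-point argument applies.

The same exponent is available by kernel smoothing of the reduced data. The theorem says that the likelihood carries out the smoothing by itself. It does so even if the grades carry no information: start from $k=2$ under (1), and split the middle state uniformly at random into many states. Condition (1) still holds, and so does the theorem.

#### 2.2.1 Heuristic understanding of the gain.

This discussion is not used in the proofs. Given its neighbors, $\hat F_j$ behaves like an isotonic regression on $n/k$ observations with noise of size $1/k$. Its steps therefore have length and height about $\eta$. This alone says little, because the likelihood sees only differences between neighboring rows, and the errors of $k$ rows could accumulate.

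However, neighboring rows jump at different times, so their steps overlap like the bricks in a wall. An inner row is rigid along each step, and the overlaps transmit this rigidity over a time span $k\eta$. The error then behaves like the potential of a two-dimensional electrical network with random sources. Such a potential exceeds its local increments only by a logarithmic factor. Averaging over the span $k\eta=\varepsilon$ costs a bias $\varepsilon^2$, which equals $\eta$ when $k=n^{1/5}$.

### 2.3 A Gaussian version of the problem.

In this subsection $k\le n^{1/5}$, and time and height are measured in units of $\eta$. Put
$$M=L^{16},\qquad D=k\lceil L^{33}\rceil,\qquad m=\lceil L^3\rceil,\qquad Q=\lceil L^8\rceil .$$
Let $\Delta\in(n^{-10}/2,n^{-10}]$ be a power of 2. Functions are constant on the mesh cells $[l\Delta,(l+1)\Delta)$, and $\bar x$ is the midpoint of the cell containing $x$. Unless stated otherwise they have period $2D$, and integrals and total variations (TV) refer to one period.

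We are given slopes $a_1,\dots,a_k\in[1/(2K),2K]$ and weights $c_0,\dots,c_k$ with $c_j\asymp1/(k\kappa_j)$ and $\sum_j1/c_j=k$. For $u=(u_1,\dots,u_k)$ set $u_0=u_{k+1}=0$ and $\nabla_ju=u_j-u_{j+1}$. For $f=(f_0,\dots,f_k)$ define
$$\mathcal E(u,h)=\sum_{j=0}^kc_j\int\nabla_ju\,\nabla_jh,\qquad\langle f,\nabla u\rangle=\sum_{j=0}^k\int f_j\nabla_ju,\qquad\|f\|_*=\max_j\sup_{|I|\le1}\Big|\int_If_j\Big|,$$
where $I$ ranges over intervals.

Call $u$ *feasible* if each $a_j\bar x+u_j(x)$ is nondecreasing on $\mathbb R$. The points of increase of this function are the *jumps* of row $j$, and the intervals between them are its *blocks*. Let $U(f)$ minimize $\frac12\mathcal E(u,u)-\langle f,\nabla u\rangle$ over feasible $u$, and put $S(f)=\max(1,\max_j\sup|U_j(f)|)$. The blocks of $U(f)$ have length $\lesssim S(f)$. Feasibility also gives
$$\int_{x-1}^xu_j-2K\le u_j(x)\le\int_x^{x+1}u_j+2K\quad\text{at mesh points }x.\tag{2}$$

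With $u=U(f)$, write
$$B_j(x)=\int_0^x(f_j-f_{j-1}),\qquad d_j=c_j\nabla_ju-c_{j-1}\nabla_{j-1}u,\qquad\lambda_j(x)=B_j(x)-\int_0^xd_j.$$
Adding a constant to $u_j$ preserves feasibility, so $\lambda_j$ is periodic. Slightly lowering $u_j$ on an interval that starts at a jump also preserves it. Hence
$$\lambda_j\text{ attains its minimum at every jump of row }j.\tag{3}$$

The map $U$ projects a linear image of $f$ onto a polyhedron. It is therefore Lipschitz, and it is affine on each of the finitely many convex sets on which the jumps are prescribed.

Fix a row $i$ and a mesh point $x_0$, and let $\phi$ be the indicator of $[x_0,x_0+1)$. Let $\mathcal V$ be the space of those $h$ whose rows are constant on the blocks of $U(f)$. Define $\Gamma=\Gamma(f)\in\mathcal V$ by $\mathcal E(\Gamma,h)=\int\phi h_i$ for all $h\in\mathcal V$. On each affine piece the derivative $\dot U$ in a direction $e$ lies in $\mathcal V$ and solves $\mathcal E(\dot U,h)=\langle e,\nabla h\rangle$ there. So, for all but finitely many $\alpha$,
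$$\frac d{d\alpha}\int\phi\,U_i(f+\alpha e)=\langle e,\nabla\Gamma(f+\alpha e)\rangle.\tag{4}$$

Let $3I$ and $9I$ denote concentric dilations of an interval $I$. A function has a *bump of height $b$* over $I$ if, on the closure of $3I$, it exceeds its chord over $9I$ by more than $b|I|^{1/2}$. Call $f$ *$(b,r)$-rough* if the following holds: for any $m$ consecutive rows in $\{1,\dots,k\}$ and any dyadic $I$ with $r\le|I|\le1$, some row $j$ among them, other than the first and last, has $B_j$ with a bump of height $b$ over $I$. The condition is vacuous if $k<m$.

**Lemma 2.2** *Let $S=S(f)$, and let $f$ be $(3,r)$-rough with $r=\max\{\Delta,(L^4S)^{-2}\}$. For $n$ large:*

*(i) $\mathcal E(\Gamma,\Gamma)\lesssim SL^{14}$.*

*(ii) $|\langle e,\nabla\Gamma\rangle|\lesssim\|e\|_*\{(DkSL^{14})^{1/2}+kSL^{13}\}$ for every $e$.*

*(iii) $c_0\Gamma_1+c_k\Gamma_k$ is a probability density on the circle of length $2D$, with mean distance $\lesssim kS$ from $x_0$.*

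**Proof of lemma 2.2.**

**Overlap of the blocks.** Fix $m$ consecutive rows. Let $\omega$ be the sum of the variation measures of the $d_j$ over these rows. By feasibility and periodicity, each $u_j$ has variation $\lesssim\min(S,D)$ on an interval of length 9. So $\omega$ gives such an interval mass at most $\omega_0=Am\min(S,D)$.

Call a dyadic interval $I$ with $|I|\le1$ *calm* if $\omega(9I)\le|I|^{-1/2}$, with $9I$ taken open. Every $I$ with $|I|\le\omega_0^{-2}$ is calm. Hence the maximal calm intervals form a partition $\mathcal P$ of $\mathbb R$ into intervals of length at least $\omega_0^{-2}/2\ge r$.

Within a unit dyadic interval $I_0$, at most $9\omega_0\ell^{1/2}$ dyadic intervals of length $\ell$ fail to be calm, because their dilations overlap at most nine times. Each member of $\mathcal P$ of length less than one is a child of such an interval. Summing over dyadic $\ell>\omega_0^{-2}$ gives
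$$\sum_{I\in\mathcal P,\,I\subset I_0}|I|^{-1}\lesssim1+\omega_0\sum_\ell\ell^{-1/2}\lesssim m^2S^2.\tag{5}$$

If $I$ is calm, $\int_0^x d_j$ is within $\frac94|I|^{1/2}$ of its chord over $9I$. For a row with a bump, $\lambda_j$ therefore lies strictly above its chord on $3I$, and by (3) that row has no jump there. Two adjacent members of $\mathcal P$ lie within the threefold dilation of the longer one. We conclude that *any two adjacent members of $\mathcal P$ lie in a single block of one of the $m$ rows.*

**A random walk on the rows.** Put $\pi_j=c_{j-1}+c_j\asymp1$. Let $\rho_s$ be the Markov chain that starts at $i$ and moves from $j$ to $j+1$ with probability $c_j/\pi_j$, and otherwise to $j-1$. It is killed at the time $\zeta$ when it reaches $0$ or $k+1$.

Let $\Pi_j$ be the operator of averaging over the blocks of row $j$, acting on functions on $\mathbb R$. Regard $\phi$ as a function on $\mathbb R$, and put $\phi_s=\Pi_{\rho_s}\cdots\Pi_{\rho_0}\phi$. The equation defining $\Gamma$ reads
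$$\pi_j\Gamma_j=\Pi_j(c_{j-1}\Gamma_{j-1}+c_j\Gamma_{j+1}+1\{j=i\}\phi).$$
Iterating it, and writing a tilde for periodization, we get
$$\pi_j\Gamma_j=\sum_{s\ge0}E\big[1\{\rho_s=j\}\tilde\phi_s\big].\tag{6}$$

Block averaging preserves unimodality. So each $\phi_s$ is a unimodal probability density bounded by one, and
$$\mathrm{TV}(\tilde\phi_s)\le2\|\phi_s\|_\infty,\qquad\|\tilde\phi_s\|_\infty\le2\|\phi_s\|_\infty+1/D.\tag{7}$$

We need two facts about the chain. First, it leaves any $R$ consecutive rows in expected time $\lesssim R^2$. Indeed this time is at most the sum of their $\pi_j$ times the effective resistance to the exit, and both factors are $\lesssim R$. In particular $E\zeta\lesssim k^2$.

Second, for $R\geq 1$,
$$\sum_{s\le R^2}P(\rho_s=i)\lesssim R.\tag{8}$$
To prove this, take $\beta=1-1/(2R^2)$ in the variational formula
$$\sum_s\beta^sP(\rho_s=i)=\sup_{h\in\mathbb R^k}\frac{\pi_ih_i^2}{\beta\sum c_j(\nabla_jh)^2+(1-\beta)\sum\pi_jh_j^2},$$
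and use $h_i^2\lesssim R\sum c_j(\nabla_jh)^2+R^{-1}\sum h_j^2$. For $R\le k$ this inequality is Cauchy-Schwarz over $R$ consecutive rows. For $R>k$ it follows from $\sum1/c_j=k$.

Cut the path into consecutive *stretches* of $Q$ terms. Call the path *good* if $\zeta\le k^2L^2$ and every stretch completed before $\zeta$ visits at least $m$ rows. By the first fact and the Markov property, a path is good except with probability $\lesssim k^2L^2e^{-cL^2}$. As $E\zeta^2\lesssim k^4$, it follows that $E[\zeta;\text{ not good}]\to0$.

**Decay along a good path.** Let $g$ be a probability density on $\mathbb R$, constant on mesh cells, and put $y=\|g\|_2^2$. Apply successively the $Q$ projections of a stretch that visits $m$ rows. Call the results $g_1,\dots,g_Q$, and put $y'=\|g_Q\|_2^2$. By Pythagoras and Cauchy-Schwarz, $\|g-g_s\|_2^2\le Q(y-y')$ for every $s$.

Take the partition $\mathcal P$ of these $m$ rows. On the union of two adjacent members $I,I'$, one of $m$ of the functions $g_s$ is constant. Therefore
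$$\sigma^2:=\sum_{I,I'\text{ adjacent}}\ \min_{b\in\mathbb R}\int_{I\cup I'}(g-b)^2\le2mQ(y-y').$$

Let $g_I$ be the mean of $g$ on $I$. Then $y\le\sigma^2+\sup_Ig_I$. The term of $\sigma^2$ belonging to $I,I'$ is at least $(g_I-g_{I'})^2/(|I|^{-1}+|I'|^{-1})$. Any $R$ consecutive unit intervals contain a member of $\mathcal P$ with mean at most $1/R$. Joining an arbitrary member to such a one, and using Cauchy-Schwarz and (5), gives
$$y\le\sigma^2+1/R+A\sigma mS\sqrt R .$$
The choice $R=\lceil2/y\rceil$ yields
$$y-y'\ge\min(y,y^3)/H,\qquad H\asymp m^3S^2Q\asymp S^2L^{17}.$$

Initially $y\le1/\Delta$. After $AHL$ stretches $y\le1$, and from then on $y^{-2}$ increases by at least $2/H$ in each stretch. So the product of the projections in $R\ge2AHL$ stretches has squared norm $\lesssim(H/R)^{1/2}$ from $L_1$ to $L_2$.

The same holds for its adjoint, which is the product in reverse order. A product over $2R$ stretches thus has norm $\lesssim(H/R)^{1/2}$ from $L_1$ to $L_\infty$. For smaller $s$ we use $\|\phi_s\|_\infty\le1$. Altogether, on good paths,
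$$\|\phi_s\|_\infty\lesssim\Big(\frac{HLQ}{s+1}\Big)^{1/2}\lesssim\frac{SL^{13}}{\sqrt{s+1}},\qquad s<\zeta.\tag{9}$$

**The three bounds.** We have $\mathcal E(\Gamma,\Gamma)=\int\phi\Gamma_i\le\sup\Gamma_i$. Sum (6) over dyadic ranges of $s\le k^2L^2$, using (7), (8) and (9). Each range contributes $\lesssim SL^{13}$, and there are $O(L)$ ranges. The terms $1/D$ contribute $\lesssim k/D\le 1$, and paths that are not good contribute $o(1)$. This proves (i).

Similarly,
$$\sum_j\mathrm{TV}(\Gamma_j)\lesssim SL^{13}E\sqrt\zeta+1\lesssim kSL^{13}.$$
Integration by parts on unit intervals gives $|\int e_jh|\le\|e\|_*\{\int|h|+2\,\mathrm{TV}(h)\}$. Cauchy-Schwarz gives $\sum_j\int|\nabla_j\Gamma|\le\{2Dk\,\mathcal E(\Gamma,\Gamma)\}^{1/2}$. Together these prove (ii).

By (6), $c_0\Gamma_1+c_k\Gamma_k=E\tilde\phi_{\zeta-1}$. The distribution function of $\Pi_jg$ is the linear interpolant of that of $g$ between the jumps of row $j$. So, given the path, the distribution function of $\phi_s$ at $x$ is the expected value of that of $\phi$ at the end of a martingale. This martingale starts at $x$ and makes $s+1$ steps of size $\lesssim S$.

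By Chebyshev's inequality, $\phi_s$ gives mass $\lesssim(s+1)S^2/v^2$ to the points farther than $1+v$ from $x_0$. Hence $\int|x-x_0|\phi_s\lesssim S\sqrt{s+1}$, and (iii) follows from $E\sqrt\zeta\lesssim k$. $\square$

Now let $W_0,\dots,W_k$ be independent Brownian motions. Let $\xi_j$ consist of the averages of $\sqrt{c_j}\,dW_j$ over the mesh cells of $[-D,D)$. On that interval define
$$\psi(x)=8M|\bar x|/D,\qquad e^\psi=(-c_0\psi,0,\dots,0,c_k\psi).$$
Adding $e^\psi$ to $f$ amounts to replacing the boundary values $u_0=u_{k+1}=0$ by $\psi$.

**Lemma 2.3** *With overwhelming probability, for all $e$ with $\|e\|_*\le1/D$,*
$$\max_j\sup|U_j(\xi+e^\psi+e)-\psi|\le2M.$$

**Proof of lemma 2.3.**

**The unperturbed problem.** For $f=\xi$, each $B_j$ interpolates a Brownian motion with variance $\pi_j\asymp1$ per unit time. By scaling, it has a bump of height 4 over a given $I$ with probability at least $c$. Rows of equal parity are independent. So $\xi$ is $(4,\Delta)$-rough except with probability $n^{O(1)}e^{-cL^3}$.

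Let $X=\int\phi\,U_i(\xi)$. Reflect time about $x_0+\frac12$ and change the signs of $u$ and $\xi$. This preserves feasibility, the criterion and the law of $\xi$. Hence $EX=0$.

By (4), the gradient of $X$ in the underlying standard normal variables has squared length $\mathcal E(\Gamma,\Gamma)$. This is always at most $k$, because $\mathcal E(\Gamma,\Gamma)^2\le\int\Gamma_i^2\le k\,\mathcal E(\Gamma,\Gamma)$.

A Lipschitz function of a standard normal vector satisfies the moment inequality $\|X-EX\|_\ell\lesssim\sqrt\ell\,\big\||\operatorname{grad}X|\big\|_\ell$ for $\ell\ge 2$ (Pisier, 1986). Take $\ell=\lceil L\rceil$ and write $S=S(\xi)$. Lemma 2.2(i) gives
$$\|X\|_\ell\lesssim L^{1/2}\big(L^7\|S\|_\ell^{1/2}+\sqrt k\,e^{-cL^2}\big)\lesssim L^{15/2}\|S\|_\ell^{1/2}.$$

There are $n^{O(1)}$ choices of $(i,x_0)$, so the maximum of $|X|$ over them obeys the same bound. By (2), so does $S$. Since $\|S\|_\ell$ is finite, we obtain $\|S\|_\ell\lesssim L^{15}$. By Markov's inequality, $S(\xi)\le M$ with overwhelming probability.

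**The perturbation.** Suppose that $\xi$ is $(4,\Delta)$-rough and $S(\xi)\le M$. Put $f_\alpha=\xi+\alpha(e^\psi+e)$. Let $\alpha^*\le1$ be maximal such that $S(f_\alpha)\le12M$ on $[0,\alpha^*]$.

The term $e^\psi$ does not affect $B_j$ for $1<j<k$. The term $e$ changes the height of $B_j$ above a chord by at most $36/D$, which is less than $(12L^4M)^{-1}$. So lemma 2.2 applies to $f_\alpha$ for $\alpha\le\alpha^*$. By (4), (iii) and (ii),
$$\frac d{d\alpha}\int\phi\,U_i(f_\alpha)=\int\psi\,(c_0\Gamma_1+c_k\Gamma_k)+\langle e,\nabla\Gamma\rangle=\psi(x_0)+O\Big(\frac{kM^2}D\Big)+O\Big(\frac{kL^{32}}D\Big)=\psi(x_0)+o(1).$$
Integrating and using (2) gives $|U_i(f_\alpha)-\alpha\psi|\le2M$ for $\alpha\le\alpha^*$. In particular $S(f_{\alpha^*})\le10M$, so $\alpha^*=1$ by continuity. $\square$

### 2.4 Proof of theorem 2.1.

We use lemma 2.3 to build local solutions of the exact score equations, and then compare the NPMLE with them.

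The bound on $k$ means that $\varepsilon k\le L^{-100}$. Choose a compact interval $\mathcal J_1$ inside the interior of $\mathcal J$, with $\mathcal J_0$ in its interior. Put $w=\eta D\asymp\varepsilon L^{33}$. For $t_1\in\eta\mathbb Z\cap\mathcal J_1$, the *window* is $[t_1-w,t_1+w)$. On it we use
$$x=(t-t_1)/\eta,\qquad c_j=1/\{kp_j(t_1)\}.$$

For the next two steps, let the sample size be Poisson with mean $n$. The $\nu_j$ are then independent Poisson processes. The conclusions that we draw concern the data alone and have overwhelming probability. They therefore hold for all windows at once. They also hold for the original sample, since the Poisson variable equals $n$ with probability $\asymp n^{-1/2}$.

**Linearization of the score.** We claim that the data can be coupled with independent Brownian motions $W_j$ so that the following holds with overwhelming probability. Let $q$ be any function on the window with $|q-p_j|\lesssim M\eta$ and with variation $\lesssim M\eta$ on each interval of $x$-length one. Then, for every interval $I$ of $x$-length at most one,
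$$\eta\int_I\Big(\frac{d\nu_j}q-n\,dt\Big)=\sqrt{c_j}\int_IdW_j(x)-c_j\int_I\frac{q-p_j}\eta\,dx+O(Mw).\tag{10}$$

By the theorem of Komlós, Major and Tusnády (1976), a centered unit Poisson process can be coupled to lie within $L^2$ of a Brownian motion on $[0,n]$, with overwhelming probability. Apply this to each row after a time change. Since $nk\eta^3=1$,
$$\eta\int_I\frac{d\nu_j-np_j\,dt}{p_j(t_1)}=\int_I\Big\{c_j\frac{p_j(t)}{p_j(t_1)}\Big\}^{1/2}dW_j+O(\varepsilon L^2)=\sqrt{c_j}\int_IdW_j+O(wL).$$
Here we used $p_j(t)/p_j(t_1)=1+O(w)$ and Gaussian tail bounds. The expression is $O(L)$, uniformly in $I$.

The ratio $p_j(t_1)/q$ equals $1+O(w)$ and has variation $O(w)$ on $I$. By integration by parts, replacing $p_j(t_1)$ by $q$ on the left costs $O(wL)$. What remains of the left side of (10) is the integral of
$$\eta n\frac{p_j-q}q\,dt=-\frac1{kq}\,\frac{q-p_j}\eta\,dx .$$
Since $1/(kq)=c_j\{1+O(w)\}$, the claim follows.

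**Construction of a barrier.** Let $\chi(t)=\operatorname{dist}(t,\mathcal J_0)^2/(4K)$, and put $a_j=F_j'(t_1)+\chi'(t_1)$ for $0\le j\le k+1$. Then $a_1,\dots,a_k\in[1/(2K),2K]$.

Let $\mathcal K$ be the set of feasible $u$ with $|u_j-\psi|\le2M$ for $1\le j\le k$. It is compact and convex, and it contains $(\psi,\dots,\psi)$. For $u\in\mathcal K$ and $0\le j\le k+1$ define
$$V_j(t)=F_j(t_1)+\chi(t_1)+\eta\big[a_j\bar x+u_j(x)+\psi(x)1\{j=0\text{ or }k+1\}\big],\qquad q_j=V_j-V_{j+1}.$$

By (1), $|F_j''|\le2K$. Also $w^2/\eta\asymp\varepsilon kL^{66}\to0$. Taylor's formula therefore gives
$$|V_j-F_j-\chi-\eta\psi|\le\begin{cases}(2M+1)\eta,&1\le j\le k,\\ \eta,&j=0,\ k+1.\end{cases}\tag{11}$$
Since $c_j|p_j''|\lesssim1/k$, it also gives
$$c_j(q_j-p_j)/\eta=c_j\nabla_ju-e_j^\psi+O(\varepsilon L^{66}).$$
The $q_j$ are positive, and by feasibility they satisfy the hypotheses of (10).

Define $e(u)$ by requiring that the mesh cell averages, in $x$, of the measure $\eta(d\nu_j/q_j-n\,dt)$ equal
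$$\xi_j+e_j^\psi+e_j(u)-c_j\nabla_ju.$$
Then $e(u)$ is continuous in $u$. By (10),
$$\|e(u)\|_*\lesssim\varepsilon L^{66}\le L^{-34}/k=o(1/D).$$
By lemma 2.3, the map $u\mapsto U(\xi+e^\psi+e(u))$ sends $\mathcal K$ into itself. By Brouwer's theorem it has a fixed point, and from now on $V$ and $q$ refer to this fixed point.

For it, (3) says the following. If $\tau$ is a jump of $V_j$ and $\tau'<\tau$ is a mesh point of the window, then
$$\int_{[\tau',\tau)}\Big(\frac{d\nu_j}{q_j}-\frac{d\nu_{j-1}}{q_{j-1}}\Big)\le0,\qquad1\le j\le k.\tag{12}$$

**A maximum principle.** Return to the original sample. With probability tending to one, no two monitoring times share a mesh cell in any window.

Consider the pairs $(C_i,j)$ with $C_i$ in the window and $0\le j\le k+1$, and put $z_j=\hat F_j-V_j$. Call a pair *boundary* if $j\in\{0,k+1\}$, or if $C_i$ is the first or last monitoring time in the window. Call it *informative* if $N_i\in\{j-1,j\}$. We claim that *no informative pair has a value of $z$ larger than the maximum over boundary pairs.*

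Let $\mathcal A$ be the set of pairs at which $z$ exceeds that maximum, and suppose it contains an informative pair. Put
$$s_i=1_{\mathcal A}(C_i,N_i)-1_{\mathcal A}(C_i,N_i+1).$$
A *run* is a maximal string of consecutive monitoring times that belong to $\mathcal A$ in one row.

On entering a run of row $j$, $\hat F_j$ increases strictly, because $z_j$ does and $V_j$ is nondecreasing. If $(C_i,j)\in\mathcal A$ and $(C_i,j+1)\notin\mathcal A$, then $\hat p_j(C_i)>q_j(C_i)>0$. So lowering $\hat F$ by a small constant on $\mathcal A$ preserves all constraints at the monitoring times. Since $\hat F$ maximizes the likelihood,
$$\sum_is_i/\hat p(Y_i)\ge0 .$$

On leaving a run, $V_j$ increases strictly, because $z_j$ decreases and $\hat F_j$ does not. So (12) applies to an interval containing exactly the monitoring times of that run. Summing over all runs gives
$$\sum_is_i/q(Y_i)\le0.$$

But $s_i=1$ implies $\hat p(Y_i)>q(Y_i)$, and $s_i=-1$ implies $\hat p(Y_i)<q(Y_i)$. The two displays therefore force $s_i=0$ for all $i$.

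Now let $j$ be the smallest row in which $\mathcal A$ has an informative pair. No pair $(C_i,j)\in\mathcal A$ has $N_i=j-1$, since $s_i=0$ would then put $(C_i,j-1)$ in $\mathcal A$. So the integral (12) is strictly positive for the run containing that informative pair. This contradiction proves the claim.

**The upper bound.** Let
$$\bar z=\max_{1\le j\le k}\sup_{\mathcal J_1}(\hat F_j-F_j-\chi),$$
and suppose that $\bar z>3M\eta$. Choose $(t,j)$ at which the value is at least $\bar z-\eta$. Then $\chi(t)\le\hat F_j(t)-F_j(t)$, so by section 2.1 the point $t$ is within $o_P(1)$ of $\mathcal J_0$.

With overwhelming probability, every interval of length $\eta$ in $\mathcal J$ contains observations from every row. Move $t$ to the right by at most $\eta$ so that $(t,j)$ becomes informative. By monotonicity of $\hat F_j$, the value is still at least $\bar z-O(\eta)$.

Take a window with $|t-t_1|\le\eta$. It lies inside $\mathcal J_1$, and $\psi\le1$ at $t$. By (11),
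$$z_j(t)\ge\bar z-2M\eta-O(\eta).$$
At the first and last monitoring times of the window, $\psi\ge8M-1$. There $z\le\bar z-6M\eta+O(\eta)$ in rows $1,\dots,k$. In rows $0$ and $k+1$ we have $z\le\eta$. This contradicts the maximum principle.

Hence $\hat F_j-F_j\le3M\eta$ on $\mathcal J_0$. The transformation $F_j(t)\mapsto1-F_{k+1-j}(1-t)$ preserves the model and (1), and gives the same bound for $F_j-\hat F_j$.

**The lower bound.** Fix a window inside $\mathcal J_0$. By the upper bound, applied on a slightly larger interval, $\hat p_j$ is positive there and satisfies the hypotheses of (10). Put
$$\Lambda_j(t)=\eta\int_{[t_1-w,t)}\Big(\frac{d\nu_j}{\hat p_j}-\frac{d\nu_{j-1}}{\hat p_{j-1}}\Big).$$
If $\hat F_j$ increases between two consecutive monitoring times, it can be lowered on any interval to the right, or raised on any interval to the left, within the window. As in (3), $\Lambda_j$ then attains its minimum over the window between those two times.

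Let $r\asymp L^{-34}$ be a power of 2. By (10), on intervals of $x$-length at most $9r$, the increments of $\Lambda_j$ equal those of a Brownian motion of variance $\pi_j$, up to $O(Mr+Mw)=o(\sqrt r)$.

The window contains at least $L^{33}$ disjoint intervals $9I$ with $|I|=r$. With overwhelming probability, for every $j$ that Brownian motion has a bump of height 1 over one such $I$. Then $\Lambda_j$ has no minimum in $3I$, so $\hat F_j$ takes one value at all monitoring times in $3I$.

These times include points on both sides of $I$, because the spacings are $O(L^2/n)=o(\eta r)$. So $\hat F_j$ is constant on $I$, while $F_j$ increases across $I$ by at least $\eta r/K$. The error is therefore at least $\eta r/(2K)\ge\eta L^{-35}$. $\square$

## 3 Estimation of smooth functionals.

The next theorem shows what the faster pointwise rate costs.

**Theorem 3.1** *Let (1) hold on $[0,1]$.*

*(a) Let $j=j_n\in\{1,\dots,k\}$, and let $r=r_n$ be uniformly bounded and uniformly Lipschitz. Then*
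$$\int_0^1r(\hat F_j-F_j)\,dt=\frac1n\sum_{i=1}^nr(C_i)\big[1\{N_i\ge j\}-F_j(C_i)\big]+O_P\big((k^2/n)^{2/3}\log n\big).$$
*The remainder is $o_P(n^{-1/2})$ if $k=o(n^{1/8}(\log n)^{-3/4})$.*

*(b) Put $r_1(t)=-(1-t)/\{1-F_1(t)\}$ and $r_k(t)=t/F_k(t)$. Let $\theta=\int(r_1F_1+r_kF_k)$ and $\hat\theta=\int(r_1\hat F_1+r_k\hat F_k)$. If $k/n^{1/8}\to\infty$, then with probability tending to one*
$$\hat\theta-\theta\ge c\min\{1,(k^2/n)^{2/3}\},$$
*where $c>0$ depends only on $K$.*

### 3.1 Comparison with the RNPMLE.

The influence curve in (a) is the efficient one, since the proof exhibits it as the score of a submodel. Part (a) with $k=1$ shows that the RNPMLE has this influence curve whatever the number of levels, in agreement with van der Laan and Jewell (2003).

The weights in (b) are of the kind allowed in (a). So for $k/n^{1/8}\to\infty$, the RNPMLE of $\theta$ is efficient while the NPMLE is not even $\sqrt n$-consistent. In the range $n^{1/8}\ll k\le n^{1/5}L^{-60}$, each estimator beats the other in rate for one of the two problems.

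The weights are bounded, so (b) also gives
$$\int_0^1\big(|\hat F_1-F_1|+|\hat F_k-F_k|\big)\,dt\gtrsim\min\{1,(k^2/n)^{2/3}\}.$$
This is at least of order $n^{-2/5}$ for $k\ge n^{1/5}$, and of larger order than $n^{-1/3}$ for $k\gg n^{1/4}$. Together with lemma 2.1 it shows that, under (1) on $[0,1]$, the marginals are estimated consistently in $L_1$ exactly when $k=o(\sqrt n)$. These lower bounds concern the whole monitoring range, whereas theorem 2.1 concerns interior intervals.

### 3.2 Proof of theorem 3.1.

**Two preliminary bounds.** Differentiating the log likelihood from $\hat p$ toward any $\tilde p$ in the model gives
$$\mathbb P_n(\tilde p/\hat p)\le1.\tag{13}$$

Next, monotone functions into $[0,1]$ have $L_2$ bracketing entropy $\lesssim1/\gamma$ at size $\gamma$ (van der Vaart and Wellner, 1996, theorem 2.7.5). Since $p_j\gtrsim1/k$, brackets of size $\gamma$ for all the $F_j$ give brackets of size $\lesssim k\gamma$ for $\{(\tilde p+p)/2\}^{1/2}$. This class therefore has entropy $\lesssim k^2/\gamma$, and its entropy integral is at most $\Psi(\gamma)=Ak\sqrt\gamma$.

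By van de Geer (2000, theorem 7.4), the Hellinger error of the NPMLE exceeds $\gamma$ with probability $\lesssim e^{-cn\gamma^2}$ whenever $\sqrt n\gamma^2$ is at least a universal multiple of $\Psi(\gamma)$. Hence, with probability tending to one,
$$\|\hat p-p\|_1\lesssim\varepsilon.\tag{14}$$

**Proof of (a).** Constants may now depend on the bounds on $r$. We may assume $\varepsilon\le1$, since otherwise the claim is trivial. Put
$$h_l=r\,(F_{\max(l,j)}-F_lF_j),\qquad s(t,l)=r(t)\big[1\{l\ge j\}-F_j(t)\big].$$
Then $h_0=h_{k+1}=0$ and $h_l-h_{l+1}=p_l\,s(\cdot,l)$. By (1), the functions $F_l\pm\gamma h_l$ belong to the model for a small constant $\gamma>0$. Their densities are $p(1\pm\gamma s)$.

Write $v=\hat p/p$, and $R=v+1/v-2\ge0$ at the observations. By (13),
$$\gamma|\mathbb P_n(s/v)|\le1-\mathbb P_n(1/v).$$
The nonnegative quantities $1-\mathbb P_n(1/v)$ and $\mathbb P_nR$ add up to $\mathbb P_n(v-1)$. Also $s/v=s-s(v-1)+sR$. It follows that
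$$|\mathbb P_ns-\mathbb P_ns(v-1)|\lesssim\mathbb P_n(v-1).$$
Now $P(v-1)=0$ and $Ps(v-1)=\int r(\hat F_j-F_j)$. So it suffices to bound $(\mathbb P_n-P)g(v-1)$ for $g=1$ and $g=s$.

Divide $[0,1]$ into $\lceil1/\eta\rceil$ equal bins. By Bernstein's inequality and a union bound, with probability tending to one,
$$\Big|\int_I\frac{d\nu_l-np_l\,dt}{p_l}\Big|\lesssim(Lnk\eta)^{1/2}+kL\lesssim L/\eta$$
for all rows $l$ and all subintervals $I$ of bins. The functions $g(\cdot,l)(\hat p_l-p_l)$ have variation $\lesssim1$. Integrating by parts on each bin and summing gives
$$|(\mathbb P_n-P)g(v-1)|\lesssim\frac L{n\eta}\Big(\frac{\|\hat p-p\|_1}\eta+k\Big)\lesssim L\varepsilon^2,$$
by (14). This proves (a).

**An inequality along paths.** A *path* is a nondecreasing function from $[0,1]$ to the rows. It defines a degenerate member of the model. By (13), the sum of $1/\{n\hat p(Y_i)\}$ over the observations on any path is at most one.

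Consider a path that is in row 0 before time $t$ and in row $k$ from time $t+\delta$ on. Let $\Omega(t)$ be the part of this sum that comes from $[t,t+\delta)$.

In rows $l=0,k$, use $1/\hat p_l\ge2/p_l-\hat p_l/p_l^2$. There $\hat p_l$ is monotone and $p_l\ge1/K$. So, by integration by parts, $\nu_l/n$ can be replaced by $p_l\,dt$ with a uniform error $O_P(n^{-1/2})$. The result is
$$\int_{t+\delta}^1\frac{\hat F_k-F_k}{F_k}-\int_0^t\frac{\hat F_1-F_1}{1-F_1}\ge\Omega(t)-\delta-O_P(n^{-1/2}).$$

Divide $[0,1]$ into $B$ equal bins, and let $\delta\le\frac12$ be a positive multiple of $1/B$. Choose one path for each $t=0,1/B,\dots,1-\delta$, and let $\bar\Omega$ be the average of the $\Omega(t)$. The fraction of these $t$ with $t+\delta\le y$ is $y+O(\delta)$, and the fraction with $t>y$ is $1-y+O(\delta)$. Averaging therefore gives
$$\hat\theta-\theta\ge\bar\Omega-\delta-A\delta\|\hat p-p\|_1-O_P(n^{-1/2}).\tag{15}$$

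It remains to find paths with $\bar\Omega$ sufficiently larger than $\delta$. Let $\beta>0$ be a small constant. By passing to subsequences, we may treat two cases separately.

**Proof of (b) when $\varepsilon^2\le\beta$.** Take $B=\lceil1/(\beta\eta)\rceil$ and $\delta=(k-2)/B\le\beta\varepsilon$. On the $l$th bin after $t$, for $1\le l\le k-2$, let the path use row $l$ or row $l+1$, whichever has the larger sum of $1/p(Y_i)$. Let $X$ be defined as $\bar\Omega$ is, but with $p$ in place of $\hat p$.

Each of the two competing sums has mean $n/B$. Their difference is a sum of $n$ independent centered terms bounded by $Kk$, with total variance $\asymp nk/B\gtrsim k^2$. Its fourth moment is thus $\lesssim$ its squared variance, and its mean absolute value is $\gtrsim(nk/B)^{1/2}$. Hence
$$EX\ge\delta+ck\{k/(nB)\}^{1/2}\ge\delta+c\sqrt\beta\,\varepsilon^2,$$
after decreasing $c$. Each pair (bin, row) is available to at most two paths. So changing one observation changes $X$ by $\lesssim k/(nB)\lesssim1/n$, and $X=EX+O_P(n^{-1/2})$.

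Let $b=\min\{1,(\hat p/p-1)_+\}$. Then $1/\hat p\ge(1-b)/p$, so
$$\bar\Omega\ge X-A(k/B)\,\mathbb P_nb.$$
We have $Pb\le\|\hat p-p\|_1$. Also $(\mathbb P_n-P)b$ is bounded by the supremum in lemma 2.1, which has mean $\lesssim\varepsilon$ and variance $O(1/n)$. With (14), this gives $\mathbb P_nb\lesssim\varepsilon$ with probability tending to one.

Now (15) yields
$$\hat\theta-\theta\ge(c\sqrt\beta-A\beta)\varepsilon^2-O_P(n^{-1/2}).$$
Fix $\beta$ so small that the coefficient is positive. The assumption $k/n^{1/8}\to\infty$ says that $\varepsilon^2\sqrt n\to\infty$, which completes this case.

**Proof of (b) when $\varepsilon^2>\beta$.** Now $k^2>\beta^{3/2}n$. Order the observations in rows $1,\dots,k-1$ by putting $Y_i$ before $Y_{i'}$ if $C_i<C_{i'}$ and $N_i\le N_{i'}$. As in Hammersley (1972), the expected number of chains of length $\ell$ is at most
$$\frac{n^\ell}{\ell!}\binom{k+\ell}\ell\Big(\frac Kk\Big)^\ell\le\Big\{\frac{e^2Kn(k+\ell)}{k\ell^2}\Big\}^\ell .$$
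This tends to zero for $\ell=\lceil A\sqrt n\rceil$ with $A$ large. So, with probability tending to one, these observations split into $O(\sqrt n)$ antichains, namely the sets of equal height in the order.

Along an antichain, $C_i$ decreases as $N_i$ strictly increases. The intervals $(\hat F_{N_i+1}(C_i),\hat F_{N_i}(C_i)]$ are then disjoint, and their lengths $\hat p(Y_i)$ sum to at most one. Consequently
$$\sum_{0<N_i<k}\hat p(Y_i)\lesssim\sqrt n.\tag{16}$$

Let $\gamma\le\beta^{3/2}/4$ be another small constant. Take $R=\lfloor\sqrt{\gamma n}\rfloor$, $B=\lceil n/R\rceil$ and $\delta=R/B\le\gamma$. Split rows $1,\dots,k-1$ into $R$ consecutive groups of nearly equal size. Every pair (bin, group) has probability $\gtrsim1/n$.

To the starting time $t$, assign the pairs formed by the $l$th bin after $t$ and the $l$th group, for $1\le l\le R$. Over all $t$ this uses at least $n/2$ distinct pairs. With probability tending to one, at least $cn$ of them contain an observation, where $c$ does not depend on $\gamma$.

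Select one observation from each such pair. Those assigned to the same $t$ lie on a path. By Cauchy-Schwarz and (16), the sum of $1/\hat p(Y_i)$ over all selected observations is $\gtrsim n^{3/2}$. Hence $\bar\Omega\gtrsim\sqrt n/B\gtrsim\sqrt\gamma$, and (15) gives
$$\hat\theta-\theta\ge c\sqrt\gamma-A\gamma-o_P(1).$$
Taking $\gamma$ small completes the proof. $\square$
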